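# The Noise Floor of Positive Magnitude on Training Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent generalization bounds for diffusion models measure a training trajectory by its lifetime sum or by its positive magnitude. In the experiments supporting these bounds, a trajectory whose spanning tree has length 4.8 at the chosen scale has positive magnitude 27. We ask what this number counts. We consider $K$ iterates along which the $n$ individual losses perform independent Gaussian random walks, and determine the asymptotic positive magnitude at every scale. Its order is the magnitude plus $K/\sqrt n$. The second term comes from fluctuating negative weights and persists however small the trajectory is. We compute its constant and the transition between the two terms. In this model, small-scale positive magnitude measures how unequal the per-example gradient norms are, and it is not stable under subsampling of the data. For long trajectories, the associated generalization bound has at best the order of a union bound.

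## 1 Introduction

Dupuis, Shariatian, Haddouche, Durmus and Simsekli [DSH+25] relate the quality of a diffusion model to the generalization gap of its denoising loss. They control this gap with gradient norms, and with two topological complexities of the training trajectory $\mathcal W$ taken from [ADS+24]. The first is the length $E^1(\mathcal W)$ of a minimum spanning tree. The second is the positive magnitude $\mathrm{PMag}(r\mathcal W)$ at a scale $r$. It is a variant of the magnitude $\mathrm{Mag}(r\mathcal W)$, which is usually read as an effective number of points [Lei13].

Table 2 of [DSH+25] lists these quantities side by side, and the comparison is puzzling. In its first row, the spanning tree has length 4.8 at scale $r=10^{-2}$. A segment of this length has magnitude 3.4, yet the reported positive magnitude is 27.29. This value also barely changes when the learning rate is divided by ten. We therefore ask:

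> *What does the positive magnitude of a noisy trajectory measure, and how is it related to the lifetime sum and to gradient norms?*

Existing theory does not settle this. Magnitude is at most the cardinality for spaces of negative type [GM25]. For finite subsets of $\ell_1^n$, it tends to one at small scales [LM23] and is continuous [KL26]. These results concern the *sum* of the weights that define magnitude, whereas positive magnitude depends on their signs. Roff and Willerton [RW26] study the small-scale limit of the weights, which is in general a signed measure. The use of small scales in [ADS+24, Section 3.3] is explained by the limit $\mathrm{PMag}(r\mathcal W)\to1$, which requires this measure to be nonnegative. We know of no estimate of its negative part for a random trajectory.

We use high-dimensional random walks as a model of training, as proposed in [AS18]. Their metric structure converges to the Wiener spiral [KM24]. We show that this deterministic limit gives the right lifetime sum and the right magnitude, but the wrong positive magnitude.

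**Contributions.**

- **A decomposition of the weights.** In Section 3.2, we approximate each weight by a positive deterministic term plus a Gaussian fluctuation of order $n^{-1/2}$. This holds for trajectories of length up to almost $n^2$.
- **Asymptotics at every scale.** If $\bar\sigma$ is the mean step length, Section 3.3 gives
$$E^1\sim K\bar\sigma,\qquad \mathrm{Mag}\asymp 1+K\min(1,r^2\bar\sigma^2),\qquad \mathrm{PMag}\asymp\mathrm{Mag}+\frac K{\sqrt n},$$
with exact constants at small, intermediate and large scales.
- **Consequences for diffusion models.** In Section 4, we relate the three complexity measures of [DSH+25] by one identity, identify a limit of the positive magnitude bound, and compare our formulas with the published values.

**Notation.** Let $[K]=\{1,\dots,K\}$ and $y(I)=\sum_{k\in I}y_k$. The all-ones matrix is $J$, the entrywise product is $\circ$, and the semidefinite order is $\preceq$. The variable $G$ is standard Gaussian. For random quantities, $X\sim Y$ means that $X/Y\to1$ in probability. Constants in $\lesssim$ and $\asymp$ may depend only on the fixed constants in the assumptions.

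## 2 Background on topological complexities

**Trajectories.** Let $\ell_\lambda(\theta,z)$ be the denoising score matching loss of [DSH+25], where $\lambda$ is a distribution of diffusion times. Fix a dataset $Z_1,\dots,Z_n$ and a trajectory $\mathcal W=\{\theta_1,\dots,\theta_K\}$. Distances are given by
$$\rho(\theta,\theta')=\frac1n\sum_{i=1}^n|\ell_\lambda(\theta,Z_i)-\ell_\lambda(\theta',Z_i)|,$$
and points at distance zero are identified. Then $E^1(\mathcal W)$ is the least total length of a spanning tree.

**Magnitude.** For $r>0$, the matrix $M_{jk}=e^{-r\rho(\theta_j,\theta_k)}$ is positive definite [Lei13]. The *weighting* is $w=M^{-1}\mathbf 1$, and
$$\mathrm{Mag}(r\mathcal W)=\sum_kw_k,\qquad \mathrm{PMag}(r\mathcal W)=\sum_k(w_k)_+ .$$

**Generalization bounds.** Suppose that the loss lies in $[0,B]$. Up to a common information and confidence term, Theorems 3.4 and 3.5 of [ADS+24] bound the largest generalization gap on $\mathcal W$ by either of
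$$2B\sqrt{\frac{2\log(1+4\sqrt n\,E^1/B)}n}+\frac{2B}{\sqrt n},\qquad\qquad \frac2r\log\mathrm{PMag}(r\mathcal W)+\frac{rB^2}n. \tag{1}$$

## 3 Towards an exact description of positive magnitude

### 3.1 A diffusive model of training

Let $S^1,\dots,S^n$ be independent random walks with $S^i_1=0$ and independent $\mathrm N(0,\pi/2)$ increments. With this normalization, $\mathbb E|S^i_j-S^i_k|=\sqrt{|j-k|}$.

**Assumption 3.1.** Given the dataset, $\ell_\lambda(\theta_k,Z_i)=\ell_\lambda(\theta_1,Z_i)+\sigma_iS^i_k$. The $\sigma_i$ are deterministic with mean $\bar\sigma>0$, and $0\le\sigma_i\le A\bar\sigma$ for a fixed $A$.

**Assumption 3.2.** We have $n,K\to\infty$ with $K\le n^\gamma$ for a fixed $\gamma<2$.

Assumption 3.1 describes a small-step limit of stochastic gradient Langevin dynamics (SGLD),
$$\theta_{k+1}=\theta_k-\eta\widehat g_k+\sqrt{2\eta/\beta}\,\mathrm G_k,\qquad \mathrm G_k\sim\mathrm N(0,\mathrm I).$$
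Suppose that the losses are $C^1$ and that the gradients $g_i=\nabla_\theta\ell_\lambda(\theta_1,Z_i)$ are orthogonal. As $\eta\to0$ with $n,K$ fixed, the $i$-th loss has increments $\sqrt{2\eta/\beta}\langle g_i,\mathrm G_k\rangle+o(\sqrt\eta)$. The leading terms form independent walks with
$$\sigma_i=2\sqrt{\eta/(\pi\beta)}\,\|g_i\|. \tag{2}$$
For example, the Gaussian location score model $(t,x)\mapsto2e^{-t}\theta$ has $\ell_\lambda(\theta,z)=c_\lambda\|\theta-z\|^2+\text{const}$. Its gradients at $\theta_1=0$ are orthogonal whenever the data points are.

The scale $r=r_n$ is an arbitrary deterministic sequence. The results depend on the normalized scale and on an effective sample size,
$$s=r\bar\sigma,\qquad n_*=\frac{(\sum_i\sigma_i)^2}{\sum_i\sigma_i^2}\in[n/A,\,n].$$

### 3.2 A decomposition of the weights

Let $\Gamma_s(j)=e^{-s\sqrt{|j|}}$ and $\vartheta(s)=\sum_{j\in\mathbb Z}\Gamma_s(j)$. Replacing all distances by their expectations turns $M$ into the matrix $\Gamma_s=(\Gamma_s(j-k))_{j,k\in[K]}$. Its weighting $\bar w=\Gamma_s^{-1}\mathbf1$ is positive (Lemma A.2). Hence
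$$\pi_k(j)=\bar w_j\,\Gamma_s(j-k)$$
is a probability distribution on $[K]$ for each $k$. For a single walk $S$, define
$$v_k=\mathbb E\Big[\Big(\sum_j\pi_k(j)\operatorname{sgn}(S_k-S_j)\Big)^2\Big].$$
We also need the universal constant $\kappa>0$ given by
$$\kappa^2=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\mathrm d\omega}{|e^{\mathrm i\omega}-1|^2\,\Sigma(\omega)^2},\qquad \Sigma(\omega)=\sum_{m\in\mathbb Z}|\omega+2\pi m|^{-3/2}.$$

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, if $s\to0$, then $\mathrm{Mag}(r\mathcal W)\sim\sum_k\bar w_k$ and*
$$\mathrm{PMag}(r\mathcal W)=\sum_{k=1}^K\mathbb E\Big(\bar w_k+\kappa\sqrt{v_k/n_*}\;G\Big)_++o_{\mathbb P}\Big(\frac K{\sqrt n}\Big).$$

The proof is in Appendix A. The fluctuations do not shrink with $s$ for the following reason. The perturbation $M-\Gamma_s$ carries a factor $s$, but $\Gamma_s^{-1}$ amplifies high frequencies by $1/s$. The resulting oscillations cancel in the magnitude and accumulate in the positive magnitude.

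### 3.3 Quantifying the influence of the scale

Set $\psi(x,y)=\frac2\pi\arcsin\sqrt{\min(x/y,y/x)}$ if $xy>0$, and $\psi(x,y)=0$ otherwise. For independent $\mathrm{Beta}(\frac14,\frac14)$ variables $X,X'$, define
$$c_0=\frac\kappa{\sqrt{2\pi}}\int_0^1\sqrt{\mathbb E\,\psi(X-x,X'-x)}\,\mathrm dx,\qquad c_1=\kappa\sqrt{\frac{32}{15\pi}-\frac12}.$$
Coarse quadrature gives $\kappa\approx0.76$, $c_0\approx0.17$ and $c_1\approx0.32$. No proof uses these values.

**Theorem 3.2.** *Under Assumptions 3.1 and 3.2, we have $E^1(\mathcal W)\sim K\bar\sigma$. For every sequence of scales, with probability tending to one,*
$$\mathrm{Mag}(r\mathcal W)\asymp1+K\min(1,s^2),\qquad \mathrm{PMag}(r\mathcal W)\asymp\mathrm{Mag}(r\mathcal W)+\frac K{\sqrt{n_*}}. \tag{3}$$
*More precisely:*

*(i) If $s^2K\to0$, then $\mathrm{Mag}(r\mathcal W)\to1$ in probability. If also $K/\sqrt n\to\infty$, then*
$$\mathrm{PMag}(r\mathcal W)\sim c_0\frac K{\sqrt{n_*}}.$$

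*(ii) If $s\to0$ and $s^2K\to\infty$, then*
$$\mathrm{Mag}(r\mathcal W)\sim\frac{Ks^2}4,\qquad \mathrm{PMag}(r\mathcal W)\sim K\,\mathbb E\Big(\frac{s^2}4+\frac{c_1}{\sqrt{n_*}}G\Big)_+.$$

*(iii) If $s$ is bounded away from zero, then $\mathrm{PMag}(r\mathcal W)\sim\mathrm{Mag}(r\mathcal W)\sim K/\vartheta(s)$.*

For $K\gg\sqrt n$, the two magnitudes therefore separate at $s\asymp n^{-1/4}$. Below this scale, positive magnitude stays of order $K/\sqrt n$, however fast $r$ tends to zero.

## 4 Consequences for the generalization of diffusion models

### 4.1 The influence of gradient norms

In regime (iii), positive magnitude is asymptotically a function of the lifetime sum, namely $K/\vartheta(rE^1/K)$. In regime (i), it ignores the size of the steps and estimates the ratio $\|\sigma\|_2/\|\sigma\|_1$. Multiplying it by the lifetime sum gives the following identity.

**Corollary 4.1.** *In regime (i) with $K/\sqrt n\to\infty$, we have $E^1\cdot\mathrm{PMag}\sim c_0K^2\|\sigma\|_2/n$. If $\sigma$ is given by (2), and $\widehat g$ averages the $g_i$ over a uniform batch of $b$ distinct examples, this reads*
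$$E^1(\mathcal W)\cdot\mathrm{PMag}(r\mathcal W)\sim2c_0K^2\sqrt{\frac{\eta\,b\,\mathbb E\|\widehat g\|^2}{\pi\beta n}}.$$

The second form uses $b\,\mathbb E\|\widehat g\|^2=n^{-1}\sum_i\|g_i\|^2$, which follows from orthogonality. This is the gradient statistic of [DSH+25], where it is observed to behave like $E^1$. In our model, all three measures are determined by the first two moments of the per-example gradient norms.

### 4.2 The positive magnitude bound and subsampling

**Corollary 4.2.** *Under Assumptions 3.1 and 3.2, suppose that $K\ge n^{\gamma'}$ for a fixed $\gamma'>1/2$. For every sequence of scales, with probability tending to one,*
$$\frac2r\log\mathrm{PMag}(r\mathcal W)+\frac{rB^2}n\gtrsim B\sqrt{\frac{\log K}n}.$$

Indeed, (3) gives $\log\mathrm{PMag}\gtrsim\log K$, and the AM–GM inequality concludes. The right-hand side is the order obtained by simply counting the iterates. In contrast, the lifetime-sum expression in (1) is $O(B/\sqrt n)$ once $K\bar\sigma\le B/\sqrt n$.

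It is also common to evaluate $\rho$ on only $n'<n$ examples. Take equal $\sigma_i$ and $\sqrt n\ll K\le(n')^\gamma$. By Theorem 3.2, subsampling leaves $E^1$ and $\mathrm{Mag}$ asymptotically unchanged, and these are the two quantities tested in [ADS+24, Figure 2]. However, it multiplies positive magnitude in regime (i) by $\sqrt{n/n'}$. For 3,000 of the 60,000 MNIST training images, this factor is about 4.5.

### 4.3 Comparison with reported values

An elementary bound detects negative weights without any model of training. It is proved in Appendix B.

**Proposition 4.1.** *Every finite trajectory satisfies $\mathrm{Mag}(r\mathcal W)\le1+rE^1(\mathcal W)$.*

In all sixteen rows of [DSH+25, Table 2], the value $1+10^{-2}E^1$ is below one quarter of $\mathrm{PMag}(10^{-2}\mathcal W)$. If both columns were computed accurately from the same distances, more than three quarters of the positive weight is cancelled by negative weight.

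These runs have $K=5000$ and $n=1020$. With $\bar\sigma=E^1/K$, the scale $r=\sqrt n$ corresponds to regime (iii). The scale $r=10^{-2}$ gives $s^2K<0.03$, which corresponds to regime (i). Here are the four runs with learning rate $10^{-4}$.

| Batch size | $E^1$, reported | $\mathrm{PMag}(\sqrt n\,\mathcal W)$, reported | $K/\vartheta(s)$ | $\mathrm{PMag}(10^{-2}\mathcal W)$, reported | Floor $c_0K/\sqrt n$ |
|---|---|---|---|---|---|
| 4 | 480.8 | 4396 | 4396 | 27.29 | 27 |
| 16 | 564.7 | 4605 | 4660 | 42.88 | 27 |
| 64 | 628.1 | 4712 | 4780 | 52.91 | 27 |
| 128 | 637.3 | 4731 | 4793 | 58.81 | 27 |

The last column is the smallest value allowed by regime (i), reached when all $\sigma_i$ are equal. The sixteen reported values lie between 27.29 and 58.81. These runs use ADAM, which does not satisfy Assumption 3.1, and the large-scale values are all close to $K$. The comparison supports the order of the effect, but the close agreement in the first row may be accidental.

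## 5 Conclusion

We determined the lifetime sum, the magnitude and the positive magnitude of a diffusive training trajectory. The first two depend only on the expected distances. The third has a floor of order $K/\sqrt n$, caused by the fluctuations of the pseudometric over finitely many examples. This suggests that the predictive power of small-scale positive magnitude may come from $n_*$, which can be estimated without solving a linear system.

**Limitations and future works.** Our theorems assume independent Gaussian increments, so they exclude drift, momentum and correlated gradients. They do not cover $K\ge n^{2-o(1)}$. We trained no networks, and whether $n_*$ predicts generalization remains to be tested.

# Appendix

Appendix A treats the deterministic kernel, then the concentration of $M$, then the first-order fluctuation, and finally proves the two theorems. Appendix B proves Proposition 4.1.

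## A Omitted proofs of Section 3

Throughout, $n$ is large enough. Put $\alpha_i=\sigma_i/(n\bar\sigma)$, so that $\sum_i\alpha_i=1$, $\sum_i\alpha_i^2=1/n_*$ and $\alpha_i\le A/n$. Define
$$D^i_{jk}=|S^i_j-S^i_k|,\qquad \bar D_{jk}=\sqrt{|j-k|},\qquad N=\sum_i\alpha_iD^i-\bar D.$$
Then $M=\Gamma_s\circ e^{-sN}$, with the exponential taken entrywise. We also set
$$L=\min(K,s^{-2}),\qquad\Lambda=(\log n)^3,\qquad\varepsilon=\Lambda^4/\sqrt n.$$
Assumption 3.2 gives $\varepsilon K^{1/4}\to0$ and $n\varepsilon^4\sqrt K\to0$. We write $\|y\|_t^2=y^\top\Gamma_ty$ when the subscript is a scale, and $\|u\|_*^2=u^\top\Gamma_s^{-1}u$. The subscripts $1$ and $2$ keep their usual meaning.

### A.1 The deterministic kernel

Let $f_t(\omega)=\sum_{j\in\mathbb Z}\Gamma_t(j)e^{-\mathrm ij\omega}$ and $T_m(j)=(m-|j|)_+$. For $u\in\ell^2(\mathbb Z)$, let
$$\mathcal E(u)=\sum_{h\ge1}h^{-5/2}\sum_{k\in\mathbb Z}(u_{k+h}-u_k)^2 .$$

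**Lemma A.1.** *For $0<t,t'\le2$ and $|\omega|\le\pi$, we have $f_t(\omega)\asymp t(t^2+|\omega|)^{-3/2}$. As $t\to0$, the function $f_t/t$ converges to $\Phi=\sqrt{\pi/2}\,\Sigma$, uniformly away from $\omega=0$. Moreover:*

*(a) $\Gamma_t\succeq ct\,\mathrm I$ and $\Gamma_{t'}\preceq C\max(t'/t,\,t^2/t'^2)\,\Gamma_t$.*

*(b) $T_m\preceq Cm\,\Gamma_{1/\sqrt m}$.*

*(c) $\langle y,u\rangle^2\lesssim\|y\|_t^2\,\big(t^2\|u\|_2^2+t^{-1}\mathcal E(u)\big)$ for finitely supported $y$ and $u\in\ell^2(\mathbb Z)$.*

*(d) $\Gamma_t=\sum_{m\ge1}a_m(t)T_m$, where $a_m(t)\asymp tm^{-3/2}(1+t\sqrt m)e^{-t\sqrt m}$.*

*Proof.* The symmetric stable density $\mathfrak g$ with characteristic function $e^{-\sqrt{|\cdot|}}$ is positive and continuous. It satisfies $\mathfrak g(x)\sim(8\pi)^{-1/2}|x|^{-3/2}$ at infinity [Fel71, XVII.6]. Poisson summation gives
$$f_t(\omega)=2\pi t^{-2}\sum_{m\in\mathbb Z}\mathfrak g\big((\omega+2\pi m)/t^2\big),$$
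which proves the two claims on $f_t$.

Parts (a) and (b) follow by comparing Fourier transforms, since $\widehat T_m(\omega)\lesssim m^2(1+m|\omega|)^{-2}$. Part (c) is the Cauchy–Schwarz inequality in Fourier space, together with
$$1/f_t\lesssim t^2+|\omega|^{3/2}/t,\qquad |\omega|^{3/2}\lesssim\sum_{h\ge1}h^{-5/2}|e^{\mathrm ih\omega}-1|^2 .$$
Part (d) is Pólya's decomposition of a convex sequence. The coefficient $a_m(t)$ is the second difference at $m$ of $x\mapsto e^{-t\sqrt x}$, whose second derivative is $\frac t4x^{-3/2}(1+t\sqrt x)e^{-t\sqrt x}$. ∎

**Lemma A.2.** *For every $s>0$, we have $\bar w_k\ge1/\vartheta(s)$ for all $k\in[K]$, and*
$$\bar m:=\sum_k\bar w_k=K/\vartheta(s)+O(1).$$
*If $s\le1$, then $\bar m\asymp K/L$ and $\sum_j\pi_k(j)\sqrt{|j-k|}\lesssim\sqrt L$.*

*Proof.* Complete monotonicity gives $\Gamma_s(j)=\int q^{|j|}\,\mathrm d\nu(q)$ for a probability $\nu$ on $(0,1)$. With $z=2-2\cos\omega$,
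$$f_s(\omega)=\int\frac{1-q^2}{(1-q)^2+qz}\,\mathrm d\nu(q)$$
is a Stieltjes function of $z$. The reciprocal of a nonzero Stieltjes function is a Bernstein function [SSV12, Theorem 7.3]. Thus $1/f_s$ is a nonnegative mixture of $1$, $z$ and the functions $1-e^{-tz}$, $t>0$. Each of these has nonpositive Fourier coefficients at nonzero indices. The coefficients $\mu_j$ of $1/f_s$, which are summable by Wiener's lemma, therefore satisfy $\mu_j\le0$ for $j\ne0$ and $\sum_j\mu_j=1/\vartheta(s)$.

Extend $\bar w$ by zero and let $h=\Gamma_s*\bar w$. Then $h=1$ on $[K]$, $h$ vanishes at infinity, and $\bar w=\mu*h$. At any maximizer $k$ of $h$, we get $\bar w_k\ge h_k/\vartheta(s)>0$, which forces $k\in[K]$. So $\max h=1$, every $k\in[K]$ is a maximizer, and the first claim follows.

By positivity and $h=1$ on $[K]$, each interval of diameter at most $s^{-2}$ has $\bar w$-mass at most $e$. Summing over such intervals gives
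$$h_k\lesssim e^{-\frac s2\sqrt{\operatorname{dist}(k,[K])}},\qquad \sum_j\pi_k(j)\sqrt{|j-k|}\lesssim1/s .$$
The last sum is also at most $\sqrt K$. Finally, $\vartheta(s)\bar m=\sum_{k\in\mathbb Z}h_k=K+O(s^{-2})$. We conclude using $\vartheta(s)\asymp1+s^{-2}$ and $\bar m\ge\max(1,K/\vartheta(s))$. ∎

### A.2 Concentration of the similarity matrix

**Lemma A.3.** *With probability tending to one, the following holds for all $m\le K$ and all intervals $I\subset[K]$ with $|I|\le m$:*
$$\pm N\preceq\varepsilon\,m^{3/4}\,\Gamma_{1/\sqrt m}\quad\text{on vectors supported in }I.$$

*Proof.* It suffices to treat $|I|=m$. Relabel $I=\{0,\dots,m-1\}$ and recenter each walk so that $S_0=0$. Write $\Gamma$ for the restriction of $\Gamma_{1/\sqrt m}$ to $I$, and $\|y\|^2=y^\top\Gamma y$. Let $Q^i=\Lambda\sqrt m\,J-D^i$, so that $N=-\sum_i\alpha_i(Q^i-\mathbb EQ^i)$.

*Step 1: block sums.* For disjoint intervals $I_k\subset I$, we claim that
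$$\sum_ky(I_k)^2\lesssim\sqrt m\,\|y\|^2. \tag{4}$$
Call the left side $a$ and take $u=\sum_ky(I_k)\mathbf1_{I_k}$. Then $\langle y,u\rangle=a$, $\|u\|_2^2\le ma$ and $\sum_j(u_{j+h}-u_j)^2\le4ha$. Lemma A.1(c) gives (4).

*Step 2: good walks.* Call a walk good if $\max_I|S_j|\le\Lambda\sqrt m$ and the following holds for each $p\ge0$ with $2^p<m$. The segments joining $S_{2^p(k-1)}$ to $S_{2^pk}$, for $1\le k<m2^{-p}$, have length at most $\Lambda2^{p/2}$, and they cover each real number at most $\Lambda\sqrt{m2^{-p}}$ times.

A walk is bad with probability at most $e^{-c\log^2n}$. Gaussian tails handle the maximum and the lengths. For the covering, rescale the subsampled walk by $2^{-p/2}$. Outside an event of the stated probability, its steps are at most $\log n$. The segments covering a given point then start within $2\log n$ of the start of the first such segment. From any initial position, the expected number of visits to an interval of length $4\log n$ is $O(\sqrt{m2^{-p}}\log n)$. By the strong Markov property, this number has an exponential tail on that scale. A union bound over $p$ and the first segment proves the claim.

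*Step 3: a bound for one good walk.* Let $\chi_x(j)=\operatorname{sgn}(S_j-x)$. Then
$$Q=\frac12\int_{-\Lambda\sqrt m}^{\Lambda\sqrt m}\chi_x\chi_x^\top\,\mathrm dx\succeq0 .$$
Put $I_{p,k}=I\cap[2^pk,2^p(k+1))$. Telescoping along binary expansions gives
$$\langle y,\chi_x\rangle=y(I)\chi_x(0)+\sum_p\sum_{k\text{ odd}}y(I_{p,k})\big(\chi_x(2^pk)-\chi_x(2^p(k-1))\big).$$
A difference vanishes unless $x$ lies in the corresponding segment. By Cauchy–Schwarz and (4), the squared $L^2(\mathrm dx)$ norm of level $p$ is at most
$$4\Lambda^2\sqrt m\sum_ky(I_{p,k})^2\lesssim\Lambda^2m\|y\|^2 .$$
The first term obeys the same bound, and there are $O(\log n)$ levels. Hence $Q\preceq\Lambda^3m\,\Gamma$.

*Step 4: the mean.* Lemma A.2, with $K=m$ and $s=1/\sqrt m$, gives $\mathbf1^\top\Gamma^{-1}\mathbf1\lesssim1$. Thus $J\preceq C\Gamma$. On $I$, the matrix $\sqrt mJ-\bar D$ has kernel
$$(\sqrt m-\sqrt{|j|})_+=\sum_{k\le m}a'_kT_k(j),$$
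where $0\le a'_k\lesssim k^{-3/2}$ for $k<m$ and $0\le a'_m\le m^{-1/2}$. By Lemma A.1(b) and (d), this matrix is $\preceq C\sqrt m\,\Gamma$. Therefore $0\preceq\mathbb EQ\preceq C\Lambda\sqrt m\,\Gamma$.

*Step 5: averaging.* Let $V_i=\Gamma^{-1/2}Q^i\Gamma^{-1/2}\mathbf 1\{S^i\text{ is good}\}$. The indicator changes the mean by at most $n^{-10}$ in norm, by Step 2, Lemma A.1(a) and Cauchy–Schwarz. Steps 3 and 4 give
$$0\preceq V_i\preceq\Lambda^3m\,\mathrm I,\qquad\|\mathbb EV_i^2\|\lesssim\Lambda^4m^{3/2}.$$
The matrix Bernstein inequality [Tro12] states that a sum of independent centered symmetric $m\times m$ matrices has norm above $t$ with probability at most $2m\exp(-t^2/(2v+2Rt/3))$. Here $R$ bounds each summand and $v$ is the norm of the sum of their second moments. So, with probability at least $1-n^{-10}$,
$$\Big\|\sum_i\alpha_i(V_i-\mathbb EV_i)\Big\|\lesssim\Lambda^2m^{3/4}\sqrt{\frac{\log n}n}+\frac{\Lambda^3m\log n}n=o(\varepsilon m^{3/4}),$$
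where we used $m\le n^2$. A union bound over the walks and the at most $K^2$ intervals concludes. ∎

We now pass from intervals to the whole trajectory, and from $N$ to its exponential. Let
$$R_1=M-\Gamma_s,\qquad R_2=R_1+s\,\Gamma_s\circ N .$$

**Lemma A.4.** *Let $s\le1$. On the event of Lemma A.3,*
$$\pm R_1\preceq C\varepsilon L^{1/4}\,\Gamma_s,\qquad\|R_2\bar w\|_*^2\lesssim sK\varepsilon^4\sqrt L=o(sK/n).$$

*Proof.* By the Schur product theorem, $\pm U\preceq U'$ and $\pm V\preceq V'$ imply $\pm U\circ V\preceq U'\circ V'$. Also, $\Gamma_t\circ\Gamma_t=\Gamma_{2t}\preceq C\Gamma_t$ for $t\le1$.

For $q\in\{1,2\}$, write $R_q=\Gamma_s\circ\Psi_q$ with $\Psi_q=\sum_{p\ge q}(-sN)^{\circ p}/p!$. Fix $m\ge1$ and let $m'=\min(m,K)$. On an interval of length at most $m'$, induction gives $\pm(sN)^{\circ p}\preceq x^p\,\Gamma_{1/\sqrt{m'}}$, where
$$x=Cs\varepsilon m'^{3/4}\le s\sqrt m/4 .$$
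Hence $\pm\Psi_q\preceq x^qe^x\,\Gamma_{1/\sqrt{m'}}$ on such intervals.

For any matrix $U$, we have $y^\top(T_m\circ U)y=\sum_I(y\mathbf1_I)^\top U(y\mathbf1_I)$, where $I$ ranges over all intervals of $\mathbb Z$ of length $m$. Put $\tau=L^{-1/2}$ and $z=m'/L\le1+s^2m$. Lemma A.1(a) and (b) then give
$$\pm T_m\circ\Psi_q\preceq x^qe^x\,T_m\circ\Gamma_{1/\sqrt{m'}}\preceq Cm\,e^{s\sqrt m/4}(s\varepsilon L^{3/4})^q\,z^{3q/4}\max(z^{-1/2},z)\,\Gamma_\tau .$$
The factor involving $z$ is at most $(1+s^2m)^{5/2}$. Multiply by $a_m(s)$ and sum over $m$. Since $\sum_msm^{-1/2}e^{-s\sqrt m/2}\lesssim1$, we obtain
$$\pm R_q\preceq C(s\varepsilon L^{3/4})^q\,\Gamma_\tau .$$

As $\tau\ge s$, we have $\Gamma_\tau\preceq C(\tau/s)\Gamma_s$, which proves the first claim. Positivity of $\bar w$ gives $\|\bar w\|_\tau^2\le\|\bar w\|_s^2=\bar m\lesssim K/L$. Therefore
$$\|R_2\bar w\|_*^2\lesssim(s\varepsilon L^{3/4})^4\cdot\frac\tau s\cdot\frac KL=s^3\varepsilon^4L^{3/2}K\le sK\varepsilon^4\sqrt L .\qquad∎$$

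### A.3 The first-order fluctuation

For a single walk $S$ with increments $\xi_k=S_{k+1}-S_k$, define the centered variables
$$u_k=\sum_j\pi_k(j)\big(|S_k-S_j|-\sqrt{|j-k|}\big),\qquad X_k=u_{k+1}-u_k .$$

**Lemma A.5.** *For $s\le1$, we have $\mathbb E\|u\|_*^2\lesssim K/s$ and $\mathbb EX_k^4\lesssim1$.*

*Proof.* Lemma A.2 gives $\mathbb Eu_k^2\lesssim L$. Up to centering, $u_{k+h}-u_k$ equals
$$\sum_j\pi_k(j)\big(|S_{k+h}-S_j|-|S_k-S_j|\big)+\sum_j\big(\pi_{k+h}(j)-\pi_k(j)\big)|S_{k+h}-S_j|. \tag{5}$$
The first sum is at most $|S_{k+h}-S_k|$ in absolute value. The second has $L^4$ norm $O(sh)$, because
$$|e^{-s\sqrt a}-e^{-s\sqrt{a'}}|\sqrt a\le s|a-a'|\,(e^{-s\sqrt a}+e^{-s\sqrt{a'}}).$$
This proves the fourth moment bound. Since $sh\le\sqrt h$ for $h\le L$, it also gives $\mathbb E(u_{k+h}-u_k)^2\lesssim\min(h,L)$.

Extend $u$ by $u_k=u_K(1-s^2(k-K))_+$ for $k>K$, and symmetrically for $k<1$. The increment bound persists on $\mathbb Z$, since $s^2L\le1$. The $K+h$ indices for which $[k,k+h]$ meets $[K]$ contribute $O((K+h)\min(h,L))=O(Kh)$ to $\sum_k\mathbb E(u_{k+h}-u_k)^2$. The other indices contribute $O(Lh)$, because the cutoff is monotone with values in $[0,1]$. Thus $\mathbb E\,\mathcal E(u)\lesssim K$. Moreover, $s^2\mathbb E\|u\|_2^2\lesssim s^2(K+s^{-2})L\lesssim K$. Lemma A.1(c) concludes. ∎

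**Lemma A.6.** *Let $s\to0$ and $\delta_k=s+\sum_j\pi_k(j)(1+|j-k|)^{-1/4}$. Then $K^{-1}\sum_k\delta_k\to0$, and*
$$\Big|\mathbb EX_kX_l-\frac\pi2v_k\mathbf1_{k=l}\Big|\lesssim\delta_k+\delta_l,\qquad|v_{k+1}-v_k|\lesssim\delta_k .$$

*Proof.* For every $h\ge1$,
$$K^{-1}\sum_k\delta_k\le s+(2h+1)\bar m/K+h^{-1/4}.$$
The first claim follows from $\bar m/K\asymp1/L\to0$.

Let $U_k=\sum_j\pi_k(j)\operatorname{sgn}(S_k-S_j)$. Let $S'$ be the walk with $\xi_k$ and $\xi_l$ replaced by zero, and define $U'_k,U'_l$ from $S'$. These variables are bounded by one and independent of $(\xi_k,\xi_l)$. Put $\Xi=|\xi_k|+|\xi_l|$.

If $|S'_k-S'_j|>2\Xi$, then $S_k-S_j$ and $S_{k+1}-S_j$ both have the sign of $S'_k-S'_j$. Given $(\xi_k,\xi_l)$, this condition fails with probability $O((1+\Xi)(1+|j-k|)^{-1/2})$. We also have $\|\pi_{k+1}-\pi_k\|_1\le2s$. Minkowski's inequality and (5) therefore give
$$\|X_k-\xi_kU'_k\|_{L^2}+\|U_k-U'_k\|_{L^2}+\|U_{k+1}-U'_k\|_{L^2}\lesssim\delta_k .$$
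The centering in (5) is harmless because $\xi_kU'_k$ is centered. The same estimate holds for $l$. We conclude from $v_k=\mathbb EU_k^2$ and $\mathbb E[\xi_k\xi_lU'_kU'_l]=\frac\pi2\mathbf1_{k=l}\,\mathbb E[U_k'^2]$. ∎

### A.4 Proof of Theorem 3.1

Lemma A.4 gives $(1-o(1))\Gamma_s\preceq M\preceq(1+o(1))\Gamma_s$ with probability tending to one. Hence $\mathrm{Mag}=\mathbf1^\top M^{-1}\mathbf1\sim\bar m$.

*Step 1: linearization.* Let $u^i$ be the vector $u$ built from $S^i$, and put
$$\bar u=\sum_i\alpha_iu^i=(\Gamma_s\circ N)\bar w,\qquad y^0=s\,\Gamma_s^{-1}\bar u .$$
By independence and Lemma A.5,
$$\mathbb E\|y^0\|_s^2=s^2\,\mathbb E\|\bar u\|_*^2\lesssim sK/n. \tag{6}$$
The difference $y=w-\bar w$ satisfies $\Gamma_sy=s\bar u-R_2\bar w-R_1y$. Lemma A.4 gives
$$\|y-y^0\|_s\le o\big(\sqrt{sK/n}\big)+o(1)\|y\|_s,$$
so $\|y-y^0\|_s=o_{\mathbb P}(\sqrt{sK/n})$ by (6). Since $\Gamma_s\succeq cs\,\mathrm I$, we obtain
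$$\|w-\bar w-y^0\|_1=o_{\mathbb P}(K/\sqrt n). \tag{7}$$

*Step 2: replacing the inverse by a finite filter.* The function $H(\omega)=1/((e^{\mathrm i\omega}-1)\Phi(\omega))$, with $H(0)=0$, is continuous and periodic. It satisfies $\frac\pi2\cdot\frac1{2\pi}\int|H|^2=\kappa^2$. Fix $\zeta\in(0,1)$ and choose a real sequence $\varphi$, supported in some $[-P,P]$, with $\|\widehat\varphi-H\|_\infty\le\zeta$.

Write $\nabla$ for the forward difference, and call $k$ interior if $P<k<K-P$. Extend $y^0$ by zero. Then $\bar u=s^{-1}\Gamma_s*y^0$ on $[K]$, so Parseval's identity gives
$$\sum_{k\text{ interior}}\big|y^0_k-(\varphi*\nabla\bar u)_k\big|^2\le\|e_s\|_\infty^2\,\frac{\|y^0\|_s^2}s,$$
where
$$e_s=(f_s/s)^{-1/2}-\widehat\varphi\,(e^{\mathrm i\omega}-1)(f_s/s)^{1/2}.$$
By Lemma A.1, $|e_s(\omega)|\lesssim(s^2+|\omega|)^{3/4}+|\omega|^{1/4}$. Away from zero, $e_s$ converges uniformly to $(H-\widehat\varphi)(e^{\mathrm i\omega}-1)\Phi^{1/2}$, which is $O(\zeta)$. Thus $\limsup\|e_s\|_\infty\lesssim\zeta$. With $Y_k=\sqrt{n_*}\,(\varphi*\nabla\bar u)_k$, Cauchy–Schwarz and (6) yield
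$$\mathbb E\sum_{k\text{ interior}}\big|\sqrt{n_*}\,y^0_k-Y_k\big|\lesssim\zeta K. \tag{8}$$
The other $2P+1$ indices contribute $O(\sqrt{PK})=o(K)$ to $\mathbb E\sum_k\sqrt{n_*}\,|y^0_k|$.

*Step 3: a law of large numbers.* Let $\kappa_\varphi=\sqrt{\pi/2}\,\|\varphi\|_2=\kappa+O(\zeta)$. Summing over interior indices, Lemma A.6 gives
$$\frac1K\sum_k|\operatorname{Var}Y_k-\kappa_\varphi^2v_k|\to0,\qquad\frac1{K^2}\sum_{k,l}|\operatorname{Cov}(Y_k,Y_l)|\to0 .$$
Each pair $(Y_k,Y_l)$ is a weighted sum of independent centered vectors with uniformly bounded fourth moments. The coefficients $\sqrt{n_*}\alpha_i$ are $O(n^{-1/2})$ and their squares sum to one. Apply Lyapunov's central limit theorem along subsequences on which the covariance converges. It follows that the law of the pair is within $o(1)$ of the Gaussian law with the same covariance, in Wasserstein-2 distance and uniformly in $k,l$.

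The functions $F_k(x)=(\sqrt{n_*}\bar w_k+x)_+-\sqrt{n_*}\bar w_k$ are 1-Lipschitz and vanish at zero. Applying 1-Lipschitz functions to the two coordinates of a Gaussian pair cannot increase the absolute value of their covariance. Consequently,
$$\frac1K\sum_{k\text{ interior}}\Big(F_k(Y_k)-\mathbb EF_k(\kappa_\varphi\sqrt{v_k}\,G)\Big)\to0\quad\text{in }L^2 .$$
Finally, $\sqrt{n_*}(\mathrm{PMag}-\bar m)=\sum_kF_k(\sqrt{n_*}\,y_k)$. Combining this with (7) and (8), and letting $\zeta\to0$, proves the theorem. ∎

### A.5 Proof of Theorem 3.2

*The lifetime sum.* Gaussian concentration and a union bound give $|N_{jk}|\le\varepsilon\sqrt{|j-k|}$ for all $j,k$, with probability tending to one. On this event, distinct iterates are at distance at least $(1-\varepsilon)\bar\sigma$, and consecutive ones are at distance at most $(1+\varepsilon)\bar\sigma$. Hence $E^1\sim K\bar\sigma$.

*Regime (iii).* Let $s\ge s_0$ for a fixed $s_0\in(0,1]$. Then $\Gamma_s=\Gamma_{s_0}\circ\Gamma_{s-s_0}\succeq cs_0\,\mathrm I$. On the event above,
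$$|M_{jk}-\Gamma_s(j-k)|\le\varepsilon s\sqrt{|j-k|}\,e^{-s\sqrt{|j-k|}/2}.$$
Summing along rows bounds the operator norm of $M-\Gamma_s$ by $C(s_0)\varepsilon$. So $\|w-\bar w\|_1\le\sqrt K\|w-\bar w\|_2=o(K)$, and Lemma A.2 gives (iii).

*The orders in (3).* By passing to subsequences, we may assume that $s$ is bounded below or tends to zero. The first case follows from (iii) and $\vartheta(s)\asymp1+s^{-2}$.

In the second case, we use Theorem 3.1 and $\mathbb E(a+a'G)_+\asymp a+a'$ for $a,a'\ge0$. Since $v_k\le1$, it remains to show that $\sum_k\sqrt{v_k}\gtrsim K$. The arcsine formula for Gaussian signs gives
$$v_k=\sum_{j,j'}\pi_k(j)\pi_k(j')\,\psi(j-k,j'-k). \tag{9}$$
Let $q_k$ be the $\pi_k$-mass of $\{j:\zeta L\le|j-k|\le L/\zeta\}$. Averaged over $k$, the mass at smaller distances is at most $(2\zeta L+1)\bar m/K\lesssim\zeta+1/L$. The mass at larger distances is $O(\sqrt\zeta)$, by Lemma A.2 and Markov's inequality. So $\sum_kq_k\ge K/2$ for a small constant $\zeta$. For two indices of this set on the same side of $k$, we have $\psi\ge2\zeta/\pi$. Thus $v_k\ge\zeta q_k^2/\pi$, which proves (3).

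*Regime (i).* Here $1-\Gamma_s(j-k)=(1+o(1))\,s\sqrt{|j-k|}=o(1)$ uniformly, so $\bar m\to1$. The sum $\sum_j\bar w_j(1-\Gamma_s(j-k))/(s\sqrt K)$ does not depend on $k$. Every weak limit of the measures with mass $\bar w_j$ at $j/K$ is therefore a probability $\mathfrak b$ whose potential $\int|x-y|^{1/2}\,\mathrm d\mathfrak b(y)$ is constant on $[0,1]$.

There is at most one such probability. Indeed, the difference of two has total mass zero and zero energy, and this energy is a nonzero multiple of $\int|\widehat{\mathfrak b}_1-\widehat{\mathfrak b}_2|^2|\omega|^{-3/2}\,\mathrm d\omega$. The classical identity [PS31]
$$\int_0^1|x-y|^{1/2}\big(y(1-y)\big)^{-3/4}\,\mathrm dy=\pi\sqrt2,\qquad x\in[0,1],$$
shows that $\mathfrak b=\mathrm{Beta}(\frac14,\frac14)$.

The rescaled measures $\pi_k$ have the same limit. The function $\psi$ is bounded, scale invariant and continuous off the axes. Hence (9) gives $v_k\to\mathbb E\,\psi(X-x,X'-x)$ whenever $k/K\to x$. By dominated convergence and Theorem 3.1,
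$$\mathrm{PMag}=(c_0+o_{\mathbb P}(1))\,K/\sqrt{n_*}+O(1).$$

*Regime (ii).* We have $\vartheta(s)\sim4/s^2$, and Lemma A.2 gives $\sum_k|\bar w_k-1/\vartheta(s)|=O(1)=o(s^2K)$. It also gives $\pi_k(j)\ge\Gamma_s(j-k)/\vartheta(s)$ on $[K]$. So, for all but $o(K)$ indices $k$, the law $\pi_k$ is within $o(1)$ in total variation of $\Gamma_s(\cdot-k)/\vartheta(s)$.

Under the latter law, $j-k$ is symmetric and $s\sqrt{|j-k|}$ converges to a $\mathrm{Gamma}(2)$ variable. Let $R$ be the ratio of the smaller to the larger of two independent such variables. Then $\mathbb P(R>x)=2(1+3x)/(1+x)^3-1$ on $[0,1]$, and (9) gives
$$v_k\to\frac1\pi\mathbb E\arcsin R=\frac1\pi\int_0^{\pi/2}\Big(\frac6{(1+\sin t)^2}-\frac4{(1+\sin t)^3}-1\Big)\mathrm dt=\frac1\pi\Big(4-\frac{28}{15}-\frac\pi2\Big).$$
This limit equals $c_1^2/\kappa^2$, and Theorem 3.1 gives (ii). ∎

## B Omitted proof of Section 4

**Proof of Proposition 4.1.** We use the known representation of the Laplace kernel by random partitions [RR07, BLG+16]. Cut each coordinate axis of $\mathbb R^n$ at the points of an independent Poisson process of rate $r/n$. The loss vectors of $\theta_j$ and $\theta_k$ lie in the same box with probability $M_{jk}$. Let $\mathcal P$ be the induced partition of $\mathcal W$. Since $Mw=\mathbf1$,
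$$\mathrm{Mag}(r\mathcal W)=2\,\mathbf1^\top w-w^\top Mw=\mathbb E\sum_{C\in\mathcal P}\big(2w(C)-w(C)^2\big)\le\mathbb E|\mathcal P| .$$
Fix a minimum spanning tree. Then $|\mathcal P|$ is at most one plus the number of its edges whose endpoints are separated. An edge of length $x$ is separated with probability $1-e^{-rx}\le rx$. Summing over the edges gives $\mathbb E|\mathcal P|\le1+rE^1(\mathcal W)$. ∎
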